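\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A short proof of consistency in the Bradley--Terry model with covariates when every pair is compared}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{yan2025} proved that the maximum likelihood estimator (MLE) in a Bradley--Terry model with comparison-level covariates exists with high probability and is uniformly consistent as the number of subjects grows. We give a self-contained proof of this theorem in about one page. The setting is the original one: outcomes are independent, each pair is compared at least once and a bounded number of times, the covariates remain nondegenerate after the merit effects are projected out, and the logits and covariates obey a growth condition. We maximize the likelihood over a neighborhood of the true parameter and use two first-order inequalities to show that the maximizer is interior. Hoeffding's inequality is the only probabilistic tool. The growth condition becomes weaker and the error bounds smaller. Under stronger growth conditions, the same tools give the asymptotic normality of the MLE, with corrected formulas for the bias and variance of the regression estimator.

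\vskip 5pt\noindent
\textbf{Key words}: Bradley--Terry model, Consistency, Covariate, Incidental parameter bias, Maximum principle.

\vskip 5pt\noindent
\textbf{Mathematics Subject Classification:} 62J15, 62F12, 62E20.
\end{abstract}

\section{Introduction}

Teams, players and products are often ranked from contests between two of them at a time. The model of \citet{bradley1952} gives each subject $i$ a merit $\beta_i$ and takes $\beta_i-\beta_j$ as the log-odds that $i$ defeats $j$. A contest may also depend on its circumstances, such as the venue. To allow for this, \citet{yan2025} studied the covariate-adjusted Bradley--Terry model
\begin{equation}\label{model}
\P(i\text{ defeats }j\text{ in their $k$th comparison})=\mu(\beta_i-\beta_j+z_{ijk}^\top\gamma),\qquad \mu(x)=\frac{e^x}{1+e^x},
\end{equation}
for subjects $0,\dots,n$, with known covariates $z_{ijk}=-z_{jik}\in\R^p$ and an unknown coefficient $\gamma\in\R^p$.

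The main theorem of that paper, its Theorem 1, concerns designs in which every pair meets at least once and a bounded number of times. Under nondegeneracy and growth conditions, it asserts that with high probability the maximum likelihood estimator (MLE) exists and is close to the truth, simultaneously for $\gamma$ and all the merits. The proof described there has two stages. The first combines three inequalities for the expected and the centered log-likelihood, one of them uniform over a parameter set. The second refines the merit estimates through the Newton--Kantorovich theory of Newton's iteration.

This paper makes two contributions, both for independent outcomes, such dense designs and nondegenerate covariates (Assumptions \ref{a-design}--\ref{a-resid}).
\begin{itemize}
\item We prove the consistency theorem in full by examining a single point, the maximizer of the likelihood over a neighborhood of the true parameter. Moving this point toward the truth cannot increase the likelihood, and this bounds the error in $\gamma$. Neither can moving its largest and smallest merit errors toward each other, and this bounds the error in $\beta$. The two bounds place the point in the interior, so it is the MLE. No iteration, chaining or approximation of an inverse matrix is needed. The resulting statement is nonasymptotic and stronger than the original.

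\item Under stronger growth conditions, which still let $p$ diverge slowly, we deduce the asymptotic normality of $\widehat\gamma$ and $\widehat\beta$. Our limit law for $\widehat\gamma$ corrects the one printed in \citet{yan2025}; see Remark \ref{r-correct}. The proof of consistency does not use this part.
\end{itemize}

\subsection{Related work}

Without covariates, uniform consistency is due to \citet{simons1999}. The idea of examining the likelihood equations of the two subjects with the most extreme errors is theirs. \citet[Section 3.1]{yan2025} points out two obstacles to using their argument with covariates: the existence of the MLE is hard to verify, and their construction of common neighborhoods of the extreme subjects has no evident extension. Our restricted maximizer removes the first obstacle, and an elementary discrete maximum principle (Lemma \ref{l-max}) removes the second. For sparse or irregular graphs without covariates, the available methods include leave-one-out analysis \citep{chen2019}, level sets of the error \citep{han2020,yang2026}, and electrical networks combined with a localized surrogate likelihood \citep{han2026}.

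With covariates, the closest work besides \citet{yan2025} is \citet{dong2024}. They allow multiway comparisons and general graphs but keep $p$ fixed. Their proof also has two stages, and uses graph-based chaining, empirical processes and error boosting. \citet{fan2024} treat covariates attached to subjects, and \citet{liu2026} treat high-dimensional covariates with sparse effects. The proofs of \citet{yan2025} are in a supplement distributed on request, which we have not seen. Our comparison rests on the account in its main text.

Several other ingredients are known. Like \citet{yan2025}, we bound the error in $\gamma$ before that in $\beta$. Our first inequality is the usual basic inequality for a constrained estimator, used for paired comparisons by \citet{shah2016}. Showing that a constraint is inactive is also a standard device. What we add is a choice of constraint set for which these ideas yield existence and both error bounds at once. For asymptotic normality we follow the expansion approach of \citet{simons1999} and \citet{yan2025}. Bias formulas in terms of weighted residuals of the covariates are familiar from panel data \citep{fernandez2016}.

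Section \ref{s-mle} sets up the estimator, Section \ref{s-theory} states the results, and Section \ref{s-disc} discusses their scope. The proofs are in the Appendix.

\section{Maximum likelihood estimation}\label{s-mle}

Let $n\ge2$ and $p\ge1$. Subjects $i$ and $j$ meet $m_{ij}$ times, and $A_{ijk}=1-A_{jik}$ is the indicator that $i$ wins their $k$th meeting. The data follow \eqref{model} with true parameter $(\beta^*,\gamma^*)$, where $\beta_0^*=0$.

\begin{assumption}\label{a-design}
There is a constant $m_*$ such that $1\le m_{ij}\le m_*$ for all $i\ne j$.
\end{assumption}

\begin{assumption}\label{a-indep}
The variables $A_{ijk}$, $i<j$, $1\le k\le m_{ij}$, are independent.
\end{assumption}

The requirement $m_{ij}\ge1$ is also part of the setting of the original theorem; see the introduction and the opening of Section 4.1 in \citet{yan2025}.

Let $N=\sum_{i<j}m_{ij}$, so that $n^2/2\le N\le m_*n^2$. Vectors in $\R^N$ are indexed by the comparisons $e=(i,j,k)$ with $i<j$, and scalar functions act on them coordinatewise. Define the $N\times(n+1)$ matrix $X$ by $(Xx)_{ijk}=x_i-x_j$ for $x=(x_0,\dots,x_n)^\top$. Each column of $X$ has at most $m_*n$ nonzero entries, all equal to $\pm1$. Let $Z$ be the $N\times p$ matrix with rows $z_{ijk}^\top$. With $\pi=X\beta+Z\gamma$, the log-likelihood and its gradient are
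\begin{equation}\label{lik}
\ell(\beta,\gamma)=\sum_e\bigl\{A_e\pi_e-\log(1+\exp\pi_e)\bigr\},\qquad
\nabla\ell=(X,Z)^\top\{A-\mu(\pi)\}.
\end{equation}
The function $\ell$ is concave, and a common shift of all merits leaves it unchanged. The MLE $(\widehat\beta,\widehat\gamma)$ is a maximizer of $\ell$, or equivalently a zero of $\nabla\ell$, with $\widehat\beta_0=0$.

\section{Theoretical properties}\label{s-theory}

For a vector $x$, put $\osc(x)=\max_ix_i-\min_ix_i$. For a matrix, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\mathcal C(\cdot)$ is the column space. Let
\[
\pi^*=X\beta^*+Z\gamma^*,\qquad b=\max_e\frac1{\mu'(\pi_e^*)}\ge4,\qquad R=\max_e\|z_e\|_2 .
\]
The quantities $p$, $b$ and $R$ may depend on $n$. The next condition is Assumption 4 of \citet{yan2025}.

\begin{assumption}\label{a-resid}
Let $\tilde Z$ be the residual of $Z$ after orthogonal projection of its columns onto $\mathcal C(X)$. There is a constant $c_0>0$ such that $\lambda_{\min}(\tilde Z^\top\tilde Z)\ge c_0N$.
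\end{assumption}

\subsection{Consistency}

We maximize $\ell$ subject to $\osc(\beta-\beta^*)\le1$ and $R\|\gamma-\gamma^*\|_2\le1$. On this set every logit is within $2$ of its true value, which keeps the curvature of $\ell$ under control. The set is also preserved by both of the moves described in the introduction.

\begin{theorem}\label{t-con}
Let Assumptions \ref{a-design}--\ref{a-resid} hold. Then there is at most one MLE. If
\[
\eta:=68\,m_*b^2R\sqrt{\frac{\log n}{c_0n}}<1,
\]
then with probability at least $1-8/n$ the MLE exists and
\begin{equation}\label{bounds}
\|\widehat\beta-\beta^*\|_\infty\le\osc(\widehat\beta-\beta^*)\le\eta,\qquad
\|\widehat\gamma-\gamma^*\|_2\le16\,b\sqrt{\frac{\log n}{c_0n}} .
\end{equation}
\end{theorem}

The original theorem follows immediately.

\begin{corollary}[Theorem 1 of \citealp{yan2025}]\label{c-yan}
Let Assumptions \ref{a-design}--\ref{a-resid} hold. Suppose that $\max_e\|z_e\|_\infty\le\kappa_n\le\log n$, and that $\max_e1/\mu'(\pi_e)\le b_n$ whenever $\|\beta-\beta^*\|_\infty\le1$ and $\|\gamma-\gamma^*\|_\infty\le1$. If $b_n^7\kappa_n\sqrt{p\log n/n}\to0$, then with probability $1-O(n^{-1})$ the MLE exists and
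\[
\|\widehat\beta-\beta^*\|_\infty=O\Bigl(b_n^4\kappa_n\sqrt{\frac{p\log n}n}\Bigr),\qquad
\|\widehat\gamma-\gamma^*\|_2=O\Bigl(b_n\sqrt{\frac{p\log n}n}\Bigr).
\]
It is unique whenever it exists.
\end{corollary}

\begin{remark}
Theorem \ref{t-con} replaces both $b_n^7$ and $b_n^4$ by $b^2$, and removes $\sqrt p$ from the bound for $\widehat\gamma$. It also restricts the logits only at the true parameter, which matters when $p$ is large. Since $1/\mu'(x)\ge e^{|x|}$, the hypotheses of Corollary \ref{c-yan} force $\|z_e\|_1\le\log b_n$, and hence $p=O(\log^2n)$ by \eqref{design} below. Theorem \ref{t-con} gives consistency for $p=o(n/\log n)$ when the true logits and the entries of $Z$ are bounded.
\end{remark}

\subsection{Asymptotic normality of $\widehat\gamma$}

Let $D=\diag\{\mu'(\pi^*_e)\}$ and $v_{ii}=(X^\top DX)_{ii}$, the variance of the number of wins of subject $i$. Let $\check Z$, with rows $\check z_{ijk}^\top$, be the residual of $Z$ after $D$-weighted least squares on $X$. Thus the columns of $Z-\check Z$ lie in $\mathcal C(X)$, and $X^\top D\check Z=0$. Define
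\[
\Sigma=\check Z^\top D\check Z,\qquad
B=\frac12\sum_{i<j}\sum_k\check z_{ijk}\,\mu''(\pi^*_{ijk})\Bigl(\frac1{v_{ii}}+\frac1{v_{jj}}\Bigr).
\]
Here $\Sigma$ is the profile information for $\gamma$, written $\Sigma(\beta^*,\gamma^*)$ in \citet{yan2025}. In the limit theorems, the MLE may be defined arbitrarily when it does not exist.

\begin{theorem}\label{t-gamma}
Let Assumptions \ref{a-design}--\ref{a-resid} hold and $b^{15/2}R^4=o\{n^{1/2}/(\log n)^{3/2}\}$. For any deterministic sequence of nonzero vectors $c\in\R^p$,
\[
\frac{c^\top(\widehat\gamma-\gamma^*+\Sigma^{-1}B)}{(c^\top\Sigma^{-1}c)^{1/2}}\xrightarrow{d}\mathcal N(0,1).
\]
\end{theorem}

\begin{remark}\label{r-correct}
For fixed $p$, this growth condition is implied by that in Theorem 2 of \citet{yan2025}. If moreover $c$ is fixed, $\Sigma/N$ tends to a nonsingular $\bar\Sigma$ and $B/\sqrt N\to\bar B$, then
\[
\sqrt N\,c^\top(\widehat\gamma-\gamma^*)\xrightarrow{d}\mathcal N\bigl(-c^\top\bar\Sigma^{-1}\bar B,\ c^\top\bar\Sigma^{-1}c\bigr).
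\]
That theorem prints the variance as $c^\top\bar\Sigma c$ and the mean as $\bar\Sigma^{-1}B_*$, where $B_*$ is $\bar B$ with $z$ in place of $\check z$. We prove the version displayed here, not the printed one. To see why the residual is needed, take $p=1$, $\gamma^*=0$ and $\beta_i^*=i/n$, and add $\beta_i^*-\beta_j^*$ to $z_{ijk}$. This changes neither $\widehat\gamma$ nor $\Sigma$. It does change $B_*$, because $x\mu''(x)<0$ for $x\ne0$.
\end{remark}

\subsection{Asymptotic normality of $\widehat\beta$}

To first order, the error in each merit is determined by the win totals of that subject and of the baseline subject $0$.

\begin{theorem}\label{t-beta}
Let Assumptions \ref{a-design}--\ref{a-resid} hold and $b^{11/2}R^3=o(n^{1/2}/\log n)$. For fixed $l$, put $S=\diag(1/v_{11},\dots,1/v_{ll})+\mathbf 1\mathbf 1^\top/v_{00}$. Then
\[
S^{-1/2}(\widehat\beta_1-\beta_1^*,\dots,\widehat\beta_l-\beta_l^*)^\top\xrightarrow{d}\mathcal N(0,I_l).
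\]
\end{theorem}

\begin{remark}
This contains Theorem 3 of \citet{yan2025}, without its extra condition on $\lambda_{\min}(\Sigma)$. When the true logits and the entries of $Z$ are bounded, Theorems \ref{t-gamma} and \ref{t-beta} both allow $p=o\{n^{1/4}/(\log n)^{3/4}\}$.
\end{remark}

\section{Summary and discussion}\label{s-disc}

For dense designs, the existence and consistency of the MLE follow from two first-order inequalities at one restricted maximizer. Randomness enters only through the two bounds in \eqref{event}. Hence the conclusion of Theorem \ref{t-con} also holds for dependent outcomes on the event where those bounds are satisfied.

We do not claim that the powers of $b$ and $R$ are optimal. As in the original theorem, the bound for $\widehat\gamma$ in \eqref{bounds} is larger than the order $1/n$ given by Theorem \ref{t-gamma} for bounded $b$ and $R$. Finally, Lemma \ref{l-max} uses the fact that every pair is compared, and we do not treat the sparse designs in Section 4 of \citet{yan2025}.

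\appendix
\section{Appendix: Proofs}

\subsection{Proofs of Theorem \ref{t-con} and Corollary \ref{c-yan}}

\begin{lemma}\label{l-max}
Let $W$ be an $N\times N$ diagonal matrix with diagonal entries at least $\omega>0$. If $x_s$ and $x_t$ are a largest and a smallest coordinate of $x\in\R^{n+1}$, then under Assumption \ref{a-design},
\[
(n+1)\,\omega\osc(x)\le(X^\top WXx)_s-(X^\top WXx)_t .
\]
\end{lemma}

\begin{proof}
With $w_{jik}=w_{ijk}$, we have $(X^\top WXx)_i=\sum_{j\ne i}\sum_kw_{ijk}(x_i-x_j)$. All terms are nonnegative for $i=s$ and nonpositive for $i=t$. So the right side is at least $\omega\sum_{j=0}^n\{(x_s-x_j)+(x_j-x_t)\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-con}]
For all $u\in\R^{n+1}$ and $g\in\R^p$, Assumption \ref{a-resid} gives
\begin{equation}\label{design}
\|Xu+Zg\|_2^2\ge\|\tilde Zg\|_2^2\ge\tfrac12c_0n^2\|g\|_2^2,\qquad
c_0p\le\frac{\|\tilde Z\|_F^2}N\le\frac{\|Z\|_F^2}N\le R^2 .
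\end{equation}
Thus $Xu+Zg=0$ only if $g=0$ and $u$ is constant. Hence $\ell$ is strictly concave on $\{\beta_0=0\}$, which proves uniqueness. Also $R^2\ge c_0$, and $\eta<1$ forces $p\le n$.

\smallskip
\emph{Step 1: the noise.} Let $\eps=A-\mu(\pi^*)$. For deterministic $a\in\R^N$, the inequality of \citet{hoeffding1963} gives
\begin{equation}\label{hoeff}
\P\bigl(|a^\top\eps|>\|a\|_2\sqrt{\log n}\bigr)\le2n^{-2}.
\end{equation}
Apply this to the $n+1$ columns of $X$ and to the $n+p\le2n$ vectors of an orthonormal basis of $\mathcal C(X,Z)$. With probability at least $1-8/n$,
\begin{equation}\label{event}
\|X^\top\eps\|_\infty\le\sqrt{m_*n\log n},\qquad\|P\eps\|_2\le\sqrt{2n\log n},
\end{equation}
where $P$ is the orthogonal projection onto $\mathcal C(X,Z)$. Assume \eqref{event} from now on.

\smallskip
\emph{Step 2: a restricted maximizer.} Let
\[
\mathcal K=\{(\beta^*+u,\gamma^*+g):\ \osc(u)\le1,\ R\|g\|_2\le1\}.
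\]
Both $\ell$ and $\mathcal K$ are invariant under common shifts of the merits, and the slice $u_0=0$ of $\mathcal K$ is compact. So $\ell$ attains its maximum over $\mathcal K$ at some $(u,g)$ with $u_0=0$. Put $\delta=Xu+Zg$, so that $\|\delta\|_\infty\le2$. Since $|(\log\mu')'|=|1-2\mu|\le1$ and $e^2<8$, the mean value theorem gives $\mu(\pi^*+\delta)-\mu(\pi^*)=W\delta$, where $W$ is diagonal with diagonal entries in $[1/(8b),1/4]$. By \eqref{lik}, the gradient at the maximizer is $(X,Z)^\top(\eps-W\delta)$.

\smallskip
\emph{Step 3: move toward the truth.} Shrinking $(u,g)$ toward zero stays in $\mathcal K$, so $\delta^\top(\eps-W\delta)\ge0$. Therefore
\[
\|\delta\|_2^2/(8b)\le\delta^\top W\delta\le\delta^\top\eps\le\|\delta\|_2\|P\eps\|_2 .
\]
By \eqref{design} and \eqref{event}, this yields $\|g\|_2\le16b\sqrt{\log n/(c_0n)}$. In particular, $R\|g\|_2\le\eta$.

\smallskip
\emph{Step 4: move the extremes inward.} We claim that $\osc(u)\le\eta$, and may assume $\osc(u)>0$. Slightly lowering a largest coordinate $u_s$ and raising a smallest coordinate $u_t$ by the same amount stays in $\mathcal K$. So $\{X^\top(\eps-W\delta)\}_s\ge\{X^\top(\eps-W\delta)\}_t$. Substituting $\delta=Xu+Zg$ and using Lemma \ref{l-max}, we obtain
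\begin{align*}
\frac n{8b}\osc(u)&\le(X^\top WXu)_s-(X^\top WXu)_t\\
&\le2\|X^\top(\eps-WZg)\|_\infty\le2\sqrt{m_*n\log n}+\tfrac12m_*nR\|g\|_2 .
\end{align*}
By Step 3, together with $b\ge4$ and $R^2\ge c_0$,
\[
\osc(u)\le16b\sqrt{\frac{m_*\log n}n}+64m_*b^2R\sqrt{\frac{\log n}{c_0n}}\le\eta .
\]

Since $\eta<1$, the maximizer lies in the interior of $\mathcal K$. By concavity it is the MLE, and Steps 3 and 4 give \eqref{bounds}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c-yan}]
We have $4\le b\le b_n$ and $R\le\kappa_n\sqrt p$. Thus $\eta=O(b_n^2\kappa_n\sqrt{p\log n/n})$, which tends to zero, and \eqref{bounds} implies both bounds.
\end{proof}

\subsection{An expansion of the MLE}

The rest of the Appendix is needed only for Theorems \ref{t-gamma} and \ref{t-beta}. Constants $C$ depend only on $m_*$ and $c_0$. We assume $\eta\to0$ and work on the event of Theorem \ref{t-con}. Keep the notation $u=\widehat\beta-\beta^*$, $g=\widehat\gamma-\gamma^*$ and $\delta=Xu+Zg$, and set
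\[
\rho=\mu(\pi^*+\delta)-\mu(\pi^*)-D\delta,\qquad r=b^{3/2}R\eta^2 .
\]
Write $D_e=\mu'(\pi_e^*)$. We have $\|\delta\|_\infty\le2\eta\le2$ and $|\mu''|,|\mu'''|\le\mu'$, and $\mu'\le8D_e$ within distance $2$ of $\pi_e^*$. Taylor's theorem therefore gives
\begin{equation}\label{taylor}
|\rho_e|\le CD_e\eta^2,\qquad|\rho_e-\tfrac12\mu''(\pi^*_e)\delta_e^2|\le CD_e\eta^3 .
\end{equation}
Write $X^\top DX=\Lambda-F$, where $\Lambda=\diag(v_{00},\dots,v_{nn})$. Then $n/b\le v_{ii}\le m_*n$ and $0\le F_{ij}\le m_*$. Put $G=\Lambda^{-1}X^\top$ and $h=G\eps$. Since $\|X\|_2^2\le2m_*n$, we have $\|G\|_2\le Cb/\sqrt n$. Finally, $\check Zy-Zy\in\mathcal C(X)$ for every $y$, so \eqref{design} gives
\begin{equation}\label{sigma}
\lambda_{\min}(\Sigma)\ge c_0n^2/(2b).
\end{equation}

\begin{lemma}\label{l-exp}
If Assumptions \ref{a-design}--\ref{a-resid} hold and $\eta\to0$, then
\[
\Sigma g=\check Z^\top(\eps-\rho),\qquad R\|g\|_2+\osc(u-h)=O_p(r).
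\]
\end{lemma}

\begin{proof}
The likelihood equations say that $\eps-D\delta-\rho$ is orthogonal to $\mathcal C(X,Z)$. Multiplying by $\check Z^\top$ gives the identity, because $\check Z^\top DX=0$ and $\check Z^\top DZ=\Sigma$. It can be written as
\[
\Sigma^{1/2}g=U^\top D^{-1/2}(\eps-\rho),\qquad U=D^{1/2}\check Z\Sigma^{-1/2},\qquad U^\top U=I_p .
\]
Since $\Cov(\eps)=D$, we have $\E\|U^\top D^{-1/2}\eps\|_2^2=p$, and $\sqrt p\le R^2/c_0\le n\eta^2$. By \eqref{taylor}, $\|D^{-1/2}\rho\|_2\le Cn\eta^2$. Hence \eqref{sigma} gives $\|g\|_2=O_p(b^{1/2}\eta^2)$.

Multiplying by $X^\top$ instead, and using $X^\top DXh=X^\top\eps-Fh$, we get
\[
X^\top DX(u-h)=FG\eps-X^\top(DZg+\rho).
\]
The rows of $F$ have Euclidean norm at most $C\sqrt n$, so those of $FG$ have norm at most $Cb$. By \eqref{hoeff}, $\|FG\eps\|_\infty=O_p(b\sqrt{\log n})=O_p(n\eta^2)$. Also $\|X^\top(DZg+\rho)\|_\infty\le Cn(R\|g\|_2+\eta^2)$. Lemma \ref{l-max} now gives
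\[
\osc(u-h)\le\frac{2b}n\|X^\top DX(u-h)\|_\infty=O_p(b^{3/2}R\eta^2).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t-gamma}}

The growth condition says that $n\eta r\to0$. Since $n\eta^2\ge1$ and $\eta^2\le Cr$, it follows that $r=o(\eta)$ and $\eta\to0$. Scale $c$ so that $c^\top\Sigma^{-1}c=1$, and put $y=\Sigma^{-1}c$ and $a=\check Zy$. Then $a^\top Da=1$, and Lemma \ref{l-exp} gives
\begin{equation}\label{split}
c^\top g=a^\top\eps-a^\top\rho .
\end{equation}

\emph{The linear term.} Write $a=Zy-Xx$. As $X^\top Da=0$, we have $X^\top DXx=X^\top DZy$, and Lemma \ref{l-max} gives $\osc(x)\le CbR\|y\|_2$. By \eqref{sigma}, $\|y\|_2\le C\sqrt b/n$. Thus $\|a\|_\infty\le Cb^{3/2}R/n\to0$. Since $\Var(a^\top\eps)=1$, Lindeberg's theorem gives $a^\top\eps\xrightarrow{d}\mathcal N(0,1)$.

\smallskip
\emph{The bias term.} Lemma \ref{l-exp} gives $\|\delta-Xh\|_\infty=O_p(r)$, so $\max_e|\delta_e^2-(Xh)_e^2|=O_p(\eta r)$. By the Cauchy--Schwarz inequality, $\sum_e|a_e|D_e\le\sqrt N\le Cn$. Put $f_e=\frac12a_e\mu''(\pi_e^*)$, so that $|f_e|\le|a_e|D_e$, $\|f\|_2\le1$ and $\|f\|_1\le Cn$. From \eqref{taylor} and $\eta^3\le C\eta r$,
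\[
a^\top\rho=Q+O_p(n\eta r)=Q+o_p(1),\qquad Q=\sum_ef_e(Xh)_e^2 .
\]
Since $\Cov(h)=\Lambda^{-1}-\Lambda^{-1}F\Lambda^{-1}$, we have $\E(h_i-h_j)^2=1/v_{ii}+1/v_{jj}+O(b^2/n^2)$, uniformly in $i\ne j$. Hence $\E Q=c^\top\Sigma^{-1}B+O(b^2/n)$.

For the variance, write $Q=\eps^\top M\eps$ with $M=G^\top LG$ and $L=X^\top\diag(f)X$. Each entry of $L$ is a signed sum of at most $m_*n$ of the $f_e$, and each $f_e$ occurs in four entries. So $\|L\|_F^2\le4m_*n$ and $\|M\|_F\le\|G\|_2^2\|L\|_F\le Cb^2/\sqrt n$. The $\eps_e$ are independent, centered and bounded by one, so
\[
\Var(Q)=\sum_eM_{ee}^2\Var(\eps_e^2)+2\sum_{e\ne e'}M_{ee'}^2D_eD_{e'}\le2\|M\|_F^2\to0 .
\]
Thus $a^\top\rho=c^\top\Sigma^{-1}B+o_p(1)$, and \eqref{split} proves the theorem.\qed

\subsection{Proof of Theorem \ref{t-beta}}

The growth condition says that $\sqrt n\,r\to0$, which implies $\eta\to0$. Since $u_0=0$, Lemma \ref{l-exp} gives
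\begin{equation}\label{rep}
\max_i|u_i-(h_i-h_0)|=o_p(n^{-1/2}).
\end{equation}
Let $\zeta_i=(X^\top\eps)_i/\sqrt{v_{ii}}$ for $0\le i\le l$. Because $v_{ii}\ge n/b\to\infty$, deleting the boundedly many comparisons among subjects $0,\dots,l$ changes each $\zeta_i$ by $o(1)$. The remaining $l+1$ sums are independent, have variances tending to one, and have uniformly small independent summands. By Lindeberg's theorem, $\zeta\xrightarrow{d}\mathcal N(0,I_{l+1})$.

As $h_i=\zeta_i/\sqrt{v_{ii}}$, we can write $S^{-1/2}(h_i-h_0)_{i=1}^l=T\zeta$ with a deterministic $l\times(l+1)$ matrix $T$ satisfying $TT^\top=I_l$. Such matrices form a compact set, and $T\zeta\xrightarrow{d}\mathcal N(0,I_l)$ along every subsequence on which $T$ converges. The convergence therefore holds along the whole sequence. Since $\|S^{-1/2}\|_2\le\sqrt{m_*n}$, the remainder in \eqref{rep} is negligible.\qed

\end{document}
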